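# Blind Spatial Signature Estimation for Unsynchronized Users: Exact Identifiability Conditions and Capacity Pre-Log

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies a flat-fading uplink in which unsynchronized users switch their powers on and off. Each burst has its own unknown spatial signature, and a base station with $K\ge2$ sensors knows only when the bursts start and end. First, we show that generic signatures and waveforms are identifiable from noise-free snapshots if and only if no burst lies within another and at least $K-1$ symbols separate each burst from the $K$th next one. A closed-form estimator attains this condition. Then, for independent Rayleigh signatures, we prove that on-off power loading achieves the degrees-of-freedom region of every frame of coherence intervals, and we evaluate the region when the intervals start and end in the same order. For a common coherence time $N$ and arbitrary offsets, the sum-capacity pre-log is the value of a linear program. Its maximum over all numbers of users and all offsets is $K(N-1)/(K+N-1)$. For large arrays and long coherence times, this approaches four times the limit for synchronized users.**

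***Index Terms*—Blind spatial signature estimation, identifiability, noncoherent capacity, power loading, unsynchronized users.**

## I. INTRODUCTION

A base station can separate uplink users once it knows their spatial signatures. Learning them from training sequences costs rate and requires the users to be synchronized. To avoid both drawbacks, Rong *et al.* [1] proposed to vary the user powers in time and to estimate the signatures blindly. They derived sufficient conditions for identifiability from exact covariance matrices, and they observed in simulations that loss of synchronization does little harm. Two questions remain. Which unsynchronized power patterns make the users identifiable? And how much rate can be gained?

For synchronized users, the second question has a discouraging answer. Let $M$ users reach $K$ sensors through Rayleigh channels that are all redrawn together every $N$ symbols [2]. Zheng and Tse [3] showed that, even with cooperation, the capacity grows with the signal-to-noise ratio (SNR) $\rho$ as

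$$
m(1-m/N)\log\rho,\qquad m=\min\{M,K,\lfloor N/2\rfloor\}. \tag{1}
$$

Training attains this pre-log, which never exceeds $N/4$. Training also attains the whole degrees-of-freedom region of two synchronized users [4].

Several authors have relaxed this fading model. Jafar [5] used staggered coherence intervals to align interference without channel knowledge at the transmitters. Fadel and Nosratinia [6] gave inner and outer bounds for uplinks with unequal coherence times. The results closest to ours are [7] and [8], where the channel varies within a common block according to known profiles that differ from sensor to sensor. The parameter count behind our pre-log, and the factor of four, appear there for that different channel. Those results concern generic profiles and do not cover piecewise constant signatures with staggered changes.

Another line of work separates sources by their zeros. Network component analysis [9] gives conditions on the zero pattern, but it requires all the signatures to be linearly independent. Sparse component analysis [10] finds signatures by intersecting hyperplanes, assuming that the activity patterns are sufficiently rich. Subspace methods for partially overlapping packets are developed in [11]. To our knowledge, neither an exact condition for long streams of bursts nor the corresponding capacity pre-log has been obtained.

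In this paper, we answer both questions for bursts with known timing. We characterize generic noise-free identifiability for every pattern of bursts. For Rayleigh signatures with a common coherence time, we determine the sum-capacity pre-log for arbitrary offsets, with a converse that holds for all codes. Lack of synchronization turns out to be a resource. With evenly spaced offsets, up to $KN/(K+N-1)$ users can each obtain the single-user pre-log $1-1/N$, and random offsets do almost as well when that number is large.

Section II introduces the data model, and Section III computes the rank of its linearization. Identifiability is settled in Section IV, and the estimator is given in Section V. Section VI derives the capacity results. Sections VII and VIII contain examples and conclusions.

## II. DATA MODEL

Let an array of $K\ge2$ sensors receive $J$ narrowband bursts during a frame of $T$ symbols. Burst $j$ occupies a nonempty interval of integers $I_j=[b_j,e_j)$, over which its signature $\mathbf a_j\in\mathbb C^K$ is constant. The snapshots are

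$$
\mathbf y(t)=\sum_{j=1}^J\mathbf a_js_j(t)+\mathbf v(t),\qquad\text{or}\qquad \mathbf Y=\mathbf{AS}+\mathbf V, \tag{2}
$$

where $s_j(t)=0$ for $t\notin I_j$ and $\mathbf v(t)$ is noise. The matrix $\mathbf A$ is unstructured, and $J$ may be much larger than $K$. The receiver knows the intervals, whose collection we call the *pattern*.

*Definition:* A pattern is *ordered* if its bursts can be numbered so that both $b_j$ and $e_j$ are nondecreasing. It is *strictly ordered* if both are increasing. It is *admissible* if $\mathbf S$ can have full row rank.

We always use this numbering. Intervals of equal length form an ordered pattern, and a pattern is strictly ordered exactly when no interval contains another. By Hall's theorem, an ordered pattern is admissible if and only if

$$
e_k-b_i\ge k-i+1\qquad\text{for all } i\le k. \tag{3}
$$

We write $x^+=\max\{x,0\}$ and use natural logarithms. The following count will be needed several times. Let $[x_j,y_j)$, $j=1,\dots,U$, be possibly empty intervals with nondecreasing endpoints and $x_j\le y_j$, and let $n_t$ of them contain $t$. These $n_t$ intervals have consecutive indices, so exactly $(n_t-K)^+$ indices $j$ satisfy $x_{j+K}\le t<y_j$. Hence

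$$
\sum_t\min\{K,n_t\}=\sum_{j=1}^U(y_j-x_j)-\sum_{j=1}^{U-K}(y_j-x_{j+K})^+. \tag{4}
$$

## III. LINEARIZED MODEL

For a set $\mathcal U$ of bursts, consider the linear map

$$
(\dot{\mathbf A},\dot{\mathbf S})\mapsto\dot{\mathbf A}\mathbf S+\mathbf A\dot{\mathbf S}, \tag{5}
$$

where $\dot{\mathbf S}$ obeys the pattern and vanishes outside the rows in $\mathcal U$. Let $d(\mathcal U)$ be its largest rank, which is attained for almost all $(\mathbf A,\mathbf S)$, and put

$$
r(\mathcal U)=d(\mathcal U)-KJ.
$$

For an admissible pattern, $r(\mathcal U)\ge0$. It counts the data dimensions of $\mathcal U$ that can be resolved when the other waveforms, but none of the signatures, are known.

Let the pattern be ordered, and let $\mathcal U=\{p_1<\dots<p_U\}$ be nonempty. Set $p_j=0$ for $j\le0$ and $p_j=J+1$ for $j>U$, with $e_0=-\infty$ and $b_{J+1}=+\infty$. For $1-K\le j\le U$, define

$$
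G_j=[e_{p_j},b_{p_{j+K}})\cap[1,T],\qquad B_j=\{i:p_j<i<p_{j+K}\}. \tag{6}
$$

We call $G_j$ a *gap*. Only bursts in $B_j$ can be active during $G_j$. Let $\mathbf S_j$ be the submatrix of $\mathbf S$ with rows $B_j$ and columns $G_j$. The next lemma shows that (5) splits into independent problems, one per gap.

*Lemma 1:* Suppose that any $\min\{K,U\}$ consecutive vectors among $\mathbf a_{p_1},\dots,\mathbf a_{p_U}$ are linearly independent. Let $n_t$ be the number of bursts of $\mathcal U$ active at time $t$. Then the rank of (5) is

$$
\sum_t\min\{K,n_t\}+\sum_{j=1-K}^{U}\operatorname{rank}\mathbf S_j. \tag{7}
$$

*Proof:* Extend $\mathbf c_j=\mathbf a_{p_j}$, $1\le j\le U$, to a two-sided sequence in which any $K$ consecutive vectors are independent. Let $\varphi_j$ be a nonzero linear functional that annihilates $\mathbf c_{j+1},\dots,\mathbf c_{j+K-1}$. Then $\varphi_j(\mathbf c_j)\ne0$. On any $K$ consecutive indices, the matrix $[\varphi_j(\mathbf c_k)]$ is triangular with nonzero diagonal. Therefore, any $K$ consecutive functionals are independent.

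At time $t$, let the first $l-1$ bursts of $\mathcal U$ have ended and the first $h$ have started, so that $n_t=h-l+1$. The $t$th column of $\mathbf A\dot{\mathbf S}$ ranges freely over the span of $\mathbf c_l,\dots,\mathbf c_h$. This gives the first sum in (7).

Now $t\in G_j$ exactly when $h-K<j<l$. The corresponding $(K-n_t)^+$ functionals are independent and annihilate that span, so they are coordinates on the quotient by it. Modulo the range of $\mathbf A\dot{\mathbf S}$, the map (5) thus becomes

$$
\dot{\mathbf A}\mapsto\Big(\sum_{i\in B_j}\varphi_j(\dot{\mathbf a}_i)s_i(t)\Big)_{j,\ t\in G_j}.
$$

A burst $i$ belongs to $B_j$ for $K-1$ consecutive values of $j$ if $i\in\mathcal U$, and for $K$ consecutive values otherwise. Hence all the numbers $\varphi_j(\dot{\mathbf a}_i)$, $i\in B_j$, can be prescribed independently. The rank of the last map is therefore $\sum_j\operatorname{rank}\mathbf S_j$. ∎

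For an ordered admissible pattern, define the nondecreasing sequences

$$
\beta_j=\max_{i\le j}(b_i-i),\qquad \eta_j=\min_{k\ge j}(e_k-k-1). \tag{8}
$$

By (3), $\beta_j\le\eta_j$.

*Theorem 1:* For every ordered admissible pattern and every $\mathcal U$,

$$
r(\mathcal U)=\sum_{t\in\mathbb Z}\min\big\{K,\ \#\{j\in\mathcal U:\beta_j\le t<\eta_j\}\big\}. \tag{9}
$$

In other words, the bursts behave as if their signatures were known and one slot per burst had been deleted from the time axis.

*Proof:* The case of empty $\mathcal U$ is immediate. Otherwise, take $(\mathbf A,\mathbf S)$ generic. For each $j$, write $p=p_j$ and $q=p_{j+K}$, and call $j$ *interior* if $1\le j\le U-K$. Since $\sum_j|B_j|=KJ-U$, (4) and (7) give

$$
r(\mathcal U)=\sum_{i\in\mathcal U}(|I_i|-1)-\sum_j\Delta_j,\qquad
\Delta_j=(e_p-b_q)^++|B_j|-\operatorname{rank}\mathbf S_j. \tag{10}
$$

*1) Strictly ordered patterns.* Here $\beta_i=b_i-i$ and $\eta_i=e_i-i-1$. For $i\in B_j$, let

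$$
t_i=\max\{b_i,\ e_p+i-p-1\}.
$$

These times increase with $i$, and $t_i\in I_i$ because $e_i\ge e_p+i-p$. If $j$ is interior, the first $\min\{|B_j|,|G_j|\}$ of them lie in $G_j$. Otherwise, all of them do. Distinct times give independent entries in distinct rows and columns, so

$$
\operatorname{rank}\mathbf S_j=\begin{cases}\min\{|B_j|,|G_j|\},& j\text{ interior},\\ |B_j|,&\text{otherwise.}\end{cases} \tag{11}
$$

Thus $\Delta_j=(|B_j|+e_p-b_q)^+=(\eta_p-\beta_q)^+$ for interior $j$, and $\Delta_j=0$ otherwise. Applying (4) to the intervals $[\beta_i,\eta_i)$, $i\in\mathcal U$, turns (10) into (9).

*2) Ordered patterns.* Put $b_i'=\beta_i+i$ and $e_i'=\eta_i+i+1$. The intervals $[b_i',e_i')\subset I_i$ are nonempty and strictly ordered, and they have the same $\beta_i$ and $\eta_i$. (This shortening is the one in minimal-span generator matrices [12].) Shortening cannot increase $d(\mathcal U)$, so Case 1 gives "$\ge$" in (9).

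For the reverse inequality, it suffices by (10) and (4) to prove

$$
\Delta_j\ge x+y+(\eta_p-\beta_q)^+,\qquad x=e_p-e_p',\quad y=b_q'-b_q, \tag{12}
$$

where terms involving $p=0$ or $q=J+1$ are set to zero. Indeed, each member of $\mathcal U$ occurs once as $p$ and once as $q$.

By (8), there are $k\ge p$ and $i\le q$ such that

$$
x=(k-p)-(e_k-e_p),\qquad y=(q-i)-(b_q-b_i).
$$

If $p=0$, take $k=0$, and if $q=J+1$, take $i=J+1$. For interior $j$, the right-hand side of (12) equals $\max\{x+y,\ |B_j|+e_p-b_q\}$. The second quantity is at most $\Delta_j$ because $\operatorname{rank}\mathbf S_j\le(b_q-e_p)^+$. It remains to show that $x+y\le\Delta_j$.

If $k\ge i$, then $j$ is interior, and (3) gives $x+y\le|B_j|+e_p-b_q$. If $k<i$, then the rows $p+1,\dots,k$ of $\mathbf S_j$ are supported in $[e_p,e_k)$, while the rows $i,\dots,q-1$ are supported in $[b_i,b_q)$. These two sets of rows are disjoint, so $\operatorname{rank}\mathbf S_j\le|B_j|-x-y$. ∎

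## IV. IDENTIFIABILITY

We call $(\mathbf A,\mathbf S)$ *identifiable* if every pair with the same pattern and the same product $\mathbf{AS}$ has the same individual terms $\mathbf a_js_j(t)$. Only one complex scale factor per burst then remains unknown. Unlike in [1], the data are finitely many noise-free snapshots, and no statistical property of the waveforms is used.

*Theorem 2:* For any pattern, let the entries of $\mathbf A$ and the free entries of $\mathbf S$ have a joint density. Then $(\mathbf A,\mathbf S)$ is almost surely identifiable if and only if both of the following conditions hold.

- No interval contains another.
- With the bursts numbered by their starting times,

$$
b_{j+K}-e_j\ge K-1,\qquad j=1,\dots,J-K. \tag{13}
$$

If either condition fails, then there is almost surely a continuum of inequivalent solutions.

*Proof:* If $I_i\subset I_k$ with $i\ne k$, replace $\mathbf a_i$ by $\mathbf a_i+c\,\mathbf a_k$ and $s_k$ by $s_k-cs_i$. This preserves both the pattern and the product for every $c$. We may therefore assume that the pattern is strictly ordered. Let $\mathcal U$ consist of all bursts.

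By Case 1 of Theorem 1, the kernel of (5) at a generic point has dimension

$$
J+\sum_{j=1}^{J-K}(e_j+K-1-b_{j+K})^+. \tag{14}
$$

By the constant rank theorem, the solutions near that point form a manifold of this dimension. The rescalings account for only $J$ dimensions. Hence (13) is necessary.

Conversely, let (13) hold. Almost surely, the hypothesis of Lemma 1 is satisfied and, by (11), every $\mathbf S_j$ has full row rank. The snapshots in $G_j$ then span

$$
\mathcal L_j=\operatorname{span}\{\mathbf a_i:i\in B_j\}\subset\ker\varphi_j,\qquad\dim\mathcal L_j=|B_j|.
$$

Since consecutive functionals $\varphi_j$ are independent,

$$
\bigcap_{j=i-K+1}^{i-1}\mathcal L_j=\operatorname{span}\{\mathbf a_i\}. \tag{15}
$$

In any other solution, the $|B_j|$ vectors $\bar{\mathbf a}_i$, $i\in B_j$, span a space containing $\mathcal L_j$. They must therefore be a basis of $\mathcal L_j$. By (15), each $\bar{\mathbf a}_i$ is a nonzero multiple of $\mathbf a_i$.

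Finally, (13) implies that at most $K$ consecutive bursts are active at any time. Their signatures are independent, so each snapshot determines the individual terms. ∎

It is worth noting that (13) is local. A short gap cannot be compensated by long gaps elsewhere, however much the equations outnumber the unknowns.

## V. ESTIMATOR

The proof of Theorem 2 leads to the following procedure. The sets (6) are taken with $\mathcal U$ consisting of all bursts.

- **Step 1:** For each $j$, compute the orthogonal projector $\hat{\mathbf P}_j$ onto the $|B_j|$ dominant left singular vectors of the snapshots in $G_j$.
- **Step 2:** Take $\hat{\mathbf a}_i$ to be the principal eigenvector of $\sum_{j=i-K+1}^{i-1}\hat{\mathbf P}_j$.
- **Step 3:** At each time, apply zero forcing with the estimated signatures of the active bursts. One reference symbol per burst fixes the scale.

Under the conditions of Theorem 2 and without noise, $\hat{\mathbf P}_j$ almost surely projects onto $\mathcal L_j$. By (15), the matrix in Step 2 then has the simple largest eigenvalue $K-1$, with eigenvector $\mathbf a_i$. Thus the estimator is exact for every almost surely identifiable pattern.

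The relevant singular values and eigenvalues are separated from the others, so the error is $O(\|\mathbf V\|)$ as $\mathbf V\to\mathbf0$ for fixed $(\mathbf A,\mathbf S)$. Each signature is computed from $K-1$ neighboring gaps, and errors do not propagate along the stream.

## VI. CAPACITY PRE-LOG

We now regard the intervals as coherence intervals. Each belongs to one of $M$ users, and the intervals of one user are disjoint. The signatures and the noise vectors are independent $\mathcal{CN}(\mathbf0,\mathbf I)$ vectors, unknown to all terminals. The users may send arbitrary codewords of average power at most $\rho$.

### A. Arbitrary Frames

Let a fixed pattern be repeated over independent frames. Its *degrees-of-freedom region* is the set of limit points, as $\rho\to\infty$, of achievable rate vectors divided by $\log\rho$.

For a subpattern $\mathcal J$ and a set $\mathcal M$ of users, let $r_{\mathcal J}(\mathcal M)$ denote $r(\mathcal U)$ computed for the pattern $\mathcal J$, where $\mathcal U$ consists of the intervals of $\mathcal J$ that belong to $\mathcal M$. The empty subpattern is admissible and has $r=0$.

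*Theorem 3:* For every pattern, the degrees-of-freedom region consists of the vectors $\boldsymbol\delta\ge\mathbf0$ for which some probability distribution $w$ on the admissible subpatterns satisfies

$$
T\sum_{m\in\mathcal M}\delta_m\le\sum_{\mathcal J}w_{\mathcal J}\,r_{\mathcal J}(\mathcal M)\qquad\text{for all }\mathcal M. \tag{16}
$$

The region is achieved by Gaussian codebooks with on-off power loading. Moreover, for every input distribution with $\mathcal E=\mathbb E\|\mathbf S\|_F^2<\infty$, including those with dependent users,

$$
I(\mathbf S;\mathbf Y)\le\Big(\max_{\mathcal J}r_{\mathcal J}\Big)\log(1+\mathcal E)+J\log\big(2+\log(1+\mathcal E)\big)+C. \tag{17}
$$

Here $r_{\mathcal J}$ is the value for the set of all users, the maximum is over admissible subpatterns, and $C$ depends only on $K$ and the frame.

*Proof:* See the Appendix.

For ordered patterns, (9) makes (16) explicit. As a check, $J\le N$ copies of one interval of length $N$ give $r(\mathcal U)=\min\{K,|\mathcal U|\}(N-J)$, in agreement with [3] and [4].

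### B. Common Coherence Time and Arbitrary Offsets

Let the signature of user $m$ be redrawn at the times $t\equiv\tau_m\pmod N$, where $N\ge2$. Let $\mu(t)$ be the number of users whose signatures are redrawn at time $t$, and put

$$
L=K+N-1.
$$

For a real sequence $x$, choose $X$ with $X(t)-X(t-1)=x(t)$, and define

$$
g_t(x)=\min\Big\{K,\ \min_{0\le u,v<K}\big[u+v+X(t-u)-X(t-L+v)\big]\Big\}. \tag{18}
$$

This is a concave piecewise linear function of finitely many values of $x$.

*Theorem 4:* For all $K\ge2$, $N\ge2$, $M$, and offsets, the sum capacity is $\Pi\log\rho+o(\log\rho)$, where

$$
\Pi=\max_x\ \frac1N\sum_{t=1}^N\big[g_t(x)-Kx(t)\big]. \tag{19}
$$

The maximum is over $N$-periodic real sequences with $0\le x(t)\le\mu(t)$ and $\sum_{t=1}^Nx(t)\le N$. Cooperation among the users does not increase $\Pi$.

*Proof:* We first express $r_{\mathcal J}$ through (18). Let $\mathcal J$ be a finite set of coherence intervals, let $x(t)$ of them start at time $t$, and let $X(t)=\sum_{t'\le t}x(t')$. By (3), $\mathcal J$ is admissible exactly when

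$$
\text{any } \ell\ge1\text{ consecutive slots contain at most }\ell+N-1\text{ starts}. \tag{20}
$$

Assume this, and consider the intervals $[b_j',e_j'+K-1)$, with $b_j'$ and $e_j'$ as in the proof of Theorem 1. Their lengths are $\eta_j-\beta_j+K$, and $e_j'+K-1-b_{j+K}'=\eta_j-\beta_{j+K}$. If $\tilde n_t$ of them contain $t$, then (4) and (9) give

$$
r_{\mathcal J}+K|\mathcal J|=\sum_t\min\{K,\tilde n_t\}.
$$

Since $b_j'=\max_{i\le j}(b_i+j-i)$ and $e_j'=\min_{k\ge j}(b_k+N-k+j)$, we have

$$
\#\{j:b_j'\le t\}=\min_{u\ge0}[X(t-u)+u],\qquad
\#\{j:e_j'+K-1\le t\}=\max_{v\ge0}[X(t-L+v)-v].
$$

The difference of these counts is $\tilde n_t$. Any term $u+v+X(t-u)-X(t-L+v)$ with $u+v\ge K$ is at least $K$. This is clear if $u+v\le L$, and otherwise it follows from (20) with $\ell=u+v-L$. Hence $\min\{K,\tilde n_t\}=g_t(x)$, and

$$
r_{\mathcal J}=\sum_{t\in\mathbb Z}\big[g_t(x)-Kx(t)\big]. \tag{21}
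$$

Divide time into frames of $T=nN$ symbols. Below, $O(1)$ denotes quantities bounded independently of $n$.

*1) Achievability.* Let $x$ attain (19). Its sum over $\ell$ consecutive slots is at most $N\lceil\ell/N\rceil\le\ell+N-1$. Draw $\xi$ uniformly from $[0,1)$, and let $\tilde x$ be the increments of $\lfloor X+\xi\rfloor$. Each sum of consecutive terms of $x$ is rounded to an adjacent integer. Thus $0\le\tilde x\le\mu$, $\tilde x$ satisfies (20), and $\mathbb E\tilde x=x$.

The inner minimum in (18) has the form $P-Q$, where $P=\min_u[X(t-u)+u]$ and $Q=\max_v[X(t-L+v)-v]$. After rounding, it becomes $\lfloor P+\xi\rfloor-\lfloor Q+\xi\rfloor$. This is an integer adjacent to $P-Q$, with mean $P-Q$. Since $\min\{K,\cdot\}$ is linear between consecutive integers, $\mathbb Eg_t(\tilde x)=g_t(x)$.

Select $\tilde x(t)$ intervals starting at each time $t$, and keep those that lie within the first frame. The truncation changes only $O(1)$ bounded terms of (21). Hence some $\xi$ gives $r_{\mathcal J}\ge T\Pi-O(1)$. Repeat this selection in every frame and leave all other intervals silent. The frames are then independent, and the Gaussian inputs of Theorem 3 achieve the sum pre-log $\Pi-O(1)/T$.

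*2) Converse.* Let $\mathcal J$ be admissible and lie within one frame. Only $n+c$ consecutive shifts $x(\cdot+kN)$ can affect $g_1,\dots,g_N$, where $c\ge0$ depends only on $K$ and $N$. The periodic sequence

$$
\bar x=(n+c)^{-1}\sum_{k\in\mathbb Z}x(\cdot+kN)
$$

is feasible in (19), because $|\mathcal J|\le T$. By (21), $g_t(0)=0$, and concavity,

$$
r_{\mathcal J}\le(n+c)N\Pi. \tag{22}
$$

Now take any code that spans $F$ frames. Split the noise into two independent halves. Give the receiver separately the signal from the intervals lying within frames plus one half, and the signal from all other intervals plus the other half. These are two independent parallel channels.

The second channel is active in at most $2NF$ slots. By the Gaussian entropy bound, it carries at most $2NFK\log(1+M\rho T/N)$ nats. The first is memoryless from frame to frame, so (17), (22), and Jensen's inequality apply to it. By Fano's inequality, the sum pre-log is at most

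$$
\frac{(n+c)N\Pi+2NK}{nN}.
$$

Independence of the users was not used. Letting $n\to\infty$ in both bounds completes the proof. ∎

*Corollary 1:* In the setting of Theorem 4,

$$
\Pi\le\min\left\{M\Big(1-\frac1N\Big),\ \frac{K(N-1)}{K+N-1}\right\}. \tag{23}
$$

Furthermore, the following statements hold.

- If every residue modulo $N$ is an offset, then $\Pi=K(N-1)/(K+N-1)$.
- If $M\le KN/L$ and $\tau_m=\lfloor mN/M\rfloor$, then $\Pi=M(1-1/N)$.
- If $M\le KN/L$ and the offsets are independent and uniform, then $\mathbb E\Pi\ge M(1-1/N)-3\sqrt M$.

*Proof:* Let $\lambda\le M/N$ be the mean of a feasible $x$. Taking $u=v=0$ in (18) bounds the objective in (19) by $\min\{K,L\lambda\}-K\lambda$. This is at most $(N-1)\lambda$, and also at most $K(N-1)/L$, which proves (23).

Put $W_t=X(t)-X(t-L)$. If $x\le1$, then $u=v=0$ is optimal in (18), so $g_t=\min\{K,W_t\}$. The first statement follows with $x\equiv K/L$.

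For the second statement, take $x=\mu$. The starts $b_j=\lfloor jN/M\rfloor$ are distinct and satisfy $b_{j+K}-b_j\ge\lfloor KN/M\rfloor\ge L$. Hence $W_t\le K$, and the objective equals $(L-K)M/N$.

For the third statement, again take $x=\mu$, which is feasible since $M\le N$. Then

$$
g_t\ge W_t-(W_t-K)^+-\max_u[X(t)-X(t-u)-u]-\max_v[X(t-L+v)-X(t-L)-v].
$$

Each user contributes a constant plus a Bernoulli variable to $W_t$. Thus $\mathbb EW_t=ML/N\le K$ and $\operatorname{var}W_t\le M/4$, so $\mathbb E(W_t-K)^+\le\sqrt M/4$.

Since $M\le N$, each maximum is at most $M$ times the largest deviation of an empirical distribution function of the offsets from its mean. This product exceeds $z$ with probability at most $2e^{-2z^2/M}$ [13], so its mean is at most $\sqrt{\pi M/2}$. Finally, $1/4+\sqrt{2\pi}<3$. ∎

## VII. EXAMPLES

*Example 1—Two Users and Two Sensors:* Let $K=M=N=2$. With equal offsets, (1) gives the pre-log $1/2$. With different offsets, Corollary 1 gives $2/3$. To attain it, send two bursts over three slots:

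$$
\mathbf y(1)=\mathbf a_1+\mathbf v(1),\qquad
\mathbf y(2)=\mathbf a_1s_1+\mathbf a_2s_2+\mathbf v(2),\qquad
\mathbf y(3)=\mathbf a_2+\mathbf v(3).
$$

Each user is silent during the other's reference symbol, and that silence falls outside the coherence interval it is using.

*Example 2—Large Array:* Let $K=64$ and $N=20$. Synchronized users cannot exceed the pre-log $5$, whatever their number. Fifteen evenly staggered users attain $14.25$. They satisfy (13), so the estimator of Section V separates them. Twenty users with distinct offsets attain the maximum, $1216/83\approx14.65$.

*Discussion:* The ratio of the second term in (23) to $N/4$ is $4K(N-1)/(NL)$. It tends to two when $K=N\to\infty$, and to four when $N\to\infty$ and $K/N\to\infty$. By the last part of Corollary 1, $M=\lfloor KN/L\rfloor$ users with random offsets attain the same limits on average.

These gains refer to high SNR and to signatures that are constant within each coherence interval. No claim is made about continuously varying channels or unknown burst timing. When an interval starts after and ends before another one, Theorem 3 still holds, but we have no closed form for the ranks in (16).

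## VIII. CONCLUSIONS

On-off power loading has been analyzed for unsynchronized users with known burst timing. A necessary and sufficient condition for generic noise-free identifiability has been found, together with a closed-form estimator that attains it. For Rayleigh signatures, on-off loading has been shown to achieve the degrees-of-freedom region of every frame. For a common coherence time, the sum-capacity pre-log has been determined for all offsets. The ceiling of $N/4$ is a consequence of synchronization, and with staggered coherence intervals the exact ceiling is $K(N-1)/(K+N-1)$.

## APPENDIX
## PROOF OF THEOREM 3

Let $\mathbf S_{\mathcal M}$ denote the rows of $\mathbf S$ that belong to the users in $\mathcal M$, and let $\mathbf S'$ denote the other rows. The capacity region is described by the bounds

$$
T\sum_{m\in\mathcal M}R_m\le I(\mathbf S_{\mathcal M};\mathbf Y\mid\mathbf S',Q),
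$$

where the users are independent given a time-sharing variable $Q$ [14]. We use throughout that

$$
h(\mathbf Y\mid\mathbf S)=KT\log\pi e+K\,\mathbb E\log\det(\mathbf I+\mathbf{SS}^H). \tag{24}
$$

*1) Achievability.* We follow the Jacobian method of [7] and [8]. Send independent $\mathcal{CN}(0,\rho)$ symbols on the intervals of an admissible $\mathcal J$, and zeros elsewhere. By (24), $h(\mathbf Y\mid\mathbf S)\le K|\mathcal J|\log\rho+O(1)$.

Write $\mathbf S=\sqrt\rho\,\mathbf S_0$ and $d=r_{\mathcal J}(\mathcal M)+K|\mathcal J|$. There are $d$ entries of $\mathbf{AS}_0$, and $d$ variables among the signatures and the normalized symbols of $\mathcal M$, whose Jacobian determinant $D$ is a nonzero polynomial. Condition on all other variables. By Bézout's theorem, the resulting quadratic map has at most $2^d$ nonsingular preimages of any point. The conditional entropy of these $d$ entries is therefore at least

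$$
d\log\pi e+\mathbb E\log|D|^2-d\log2.
$$

This is finite, because the logarithm of a nonzero polynomial is integrable under a Gaussian law.

The corresponding entries of $\mathbf Y$ thus have conditional entropy at least $d\log\rho-O(1)$. Given them, each remaining entry contributes at least the noise entropy. Hence

$$
I(\mathbf S_{\mathcal M};\mathbf Y\mid\mathbf S')\ge r_{\mathcal J}(\mathcal M)\log\rho-O(1)
$$

for all $\mathcal M$. Letting $Q$ select $\mathcal J$ with probability $w_{\mathcal J}$ achieves (16).

*2) Converse.* Since $Q\to\mathbf S\to\mathbf Y$ is a Markov chain, it suffices to bound $I(\mathbf S_{\mathcal M};\mathbf Y\mid\mathbf S')$ for arbitrary dependent inputs.

We use the following covering bound [15, Ch. 5]. Let a semialgebraic subset of $\mathbb R^k$ have dimension at most $\kappa$. For $0<\epsilon\le R$, its intersection with any ball of radius $R$ can be covered by $C(R/\epsilon)^\kappa$ balls of radius $\epsilon$. The constant depends only on $k$ and on the number and degrees of the defining polynomials. With a larger $C$, the same bound holds for the points of the ball that are within distance $\epsilon$ of the set.

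Select the rows of $\mathbf S$ greedily, each time taking a row farthest from the span of those already selected. Let $\gamma_1\ge\dots\ge\gamma_J$ be the successive distances, let $\gamma_{J+1}=0$, and let $\mathcal J_i$ consist of the first $i$ selected rows. Define

$$
u_i=\lceil\log\max\{1,\gamma_i\}\rceil,\qquad
z=\big\lceil\log\big(1+\sqrt J\|\mathbf A\|_F+\|\mathbf V\|_F\big)\big\rceil.
$$

If $u_i>u_{i+1}$, then $\gamma_i>0$, so $\mathcal J_i$ is admissible.

Given $\mathbf S'$ and $\mathcal J_i$, let $\mathcal V_i$ be the set of noise-free data matrices that the bursts in $\mathcal J_i$ can produce. Their signatures are arbitrary, the waveforms belonging to $\mathcal M$ are arbitrary on their intervals, and the other waveforms are fixed by $\mathbf S'$. This set is the image of a polynomial map whose differential has complex rank at most

$$
d_i=r_{\mathcal J_i}(\mathcal M)+Ki.
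$$

It is therefore semialgebraic of real dimension at most $2d_i$. By the Tarski–Seidenberg theorem, the number and degrees of its defining polynomials are bounded uniformly in $\mathbf S'$.

Every row of $\mathbf S$ is within $\gamma_{i+1}$ of the span of the rows in $\mathcal J_i$. Project all rows onto this span and absorb the coefficients into the signatures. This turns $\mathbf{AS}$ into a point of $\mathcal V_i$. Consequently, with $\mathcal V_0=\{\mathbf0\}$,

$$
\operatorname{dist}(\mathbf Y,\mathcal V_i)\le e^{z+u_{i+1}},\qquad i=0,\dots,J. \tag{25}
$$

Let $Z$ consist of the selection order, the integers $u_i$, and $z$. Given $(\mathbf S',Z)$, (25) first confines $\mathbf Y$ to one ball of radius $e^{z+u_1}$. Apply the covering bound successively for $i=1,\dots,J$. At step $i$, each ball of radius $e^{z+u_i}$ is replaced by at most $Ce^{2d_i(u_i-u_{i+1})}$ balls of radius $e^{z+u_{i+1}}$. The final balls have radius $e^z$, and $\mathbb Ez<\infty$. Since entropy is at most the logarithm of the volume of the support,

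$$
h(\mathbf Y\mid\mathbf S',Z)\le2\,\mathbb E\sum_{i=1}^Jd_i(u_i-u_{i+1})+C. \tag{26}
$$

Here and below, $C$ depends only on $K$ and the frame.

Gram–Schmidt orthogonalization of the rows of $[\mathbf S\ \ \mathbf I]$ in the selected order gives $\det(\mathbf I+\mathbf{SS}^H)\ge\prod_i(1+\gamma_i^2)$. Also, $\log(1+\gamma_i^2)\ge2u_i-2$. Therefore, by (24) and summation by parts,

$$
h(\mathbf Y\mid\mathbf S)\ge2\,\mathbb E\sum_{i=1}^JKi\,(u_i-u_{i+1})-C. \tag{27}
$$

A nonnegative integer variable with mean $a$ has entropy at most $1+\log(1+a)$. Hence $H(Z)\le J\log(1+\mathbb Eu_1)+C$. Combining this with (26), (27), and $h(\mathbf Y\mid\mathbf S')\le h(\mathbf Y\mid\mathbf S',Z)+H(Z)$, we obtain

$$
I(\mathbf S_{\mathcal M};\mathbf Y\mid\mathbf S')\le\sum_{\mathcal J}\omega_{\mathcal J}\,r_{\mathcal J}(\mathcal M)+J\log(1+\mathbb Eu_1)+C, \tag{28}
$$

where

$$
\omega_{\mathcal J}=2\,\mathbb E\sum_i(u_i-u_{i+1})\mathbf 1\{\mathcal J_i=\mathcal J\}.
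$$

These weights are nonnegative, vanish on inadmissible subpatterns, and do not depend on $\mathcal M$. By Jensen's inequality, their sum satisfies

$$
\sum_{\mathcal J}\omega_{\mathcal J}=2\,\mathbb Eu_1\le\log(1+\mathcal E)+2.
$$

Taking $\mathcal M$ to be the set of all users proves (17). Finally, $\mathcal E\le MT\rho$. Divide (28) by $\log\rho$, pass to a subsequence along which $\omega/\log\rho$ converges, and assign any missing mass to the empty subpattern. This yields (16). ∎
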